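\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}

\title{A One-Function Convergence Proof for the\\
Structured Weighted Violations Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for the \textit{Structured
Weighted Violations Perceptron (SWVP)} of \citet{Dror16}, with the original
hypotheses and the original bound. It uses one quadratic function, which is at
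least $1$ on every update vector, superadditive along the run, and bounded above
by the claimed number of updates. The function is a rescaling of the classical
distance potential. Evaluating it on the updates, and not only on the parameters,
merges the margin and radius estimates into one. The proof also yields a bound
that is never weaker than the original and is sometimes much smaller.
\end{abstract}

%--------------------------------------------------------------------------%
\section{Introduction}
%--------------------------------------------------------------------------%

The structured perceptron (\citealp{Collins02}, henceforth CSP) corrects a linear
model by comparing the gold label with one predicted label. SWVP \citep{Dror16}
derives several labels from the prediction and averages their corrections. The
main theorem of Dror and Reichart (their Theorem~1) bounds the number of SWVP
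updates by the squared ratio of a radius to a margin, both measured on the
derived labels alone.

Their proof handles the margin and the radius separately. Each is carried
through the weighted average and then through its own induction, and the
Cauchy--Schwarz inequality joins the two results. A second classical technique,
the \textit{distance proof}, needs only one induction (Section~\ref{sec:CSP}).
Applied to SWVP as it stands, it still needs both estimates for the average.

In this note we combine the two assumptions before averaging. Together they place
all corrections in a ball that misses the origin. Averages stay in this ball, and
the quadratic function that defines the ball counts the updates.

Section~\ref{sec:SWVP} describes the algorithm. Section~\ref{sec:conv} contains
the whole proof, which uses no earlier result. Section~\ref{sec:prop} derives the
sharper bound, and Section~\ref{sec:compare} compares the proofs. The gain over
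the distance proof is modest and concerns the averaging step. For CSP, where
nothing is averaged, our argument is a rearrangement of that proof, and we do not
claim to simplify the classical perceptron theorem.

%--------------------------------------------------------------------------%
\section{The Collins Structured Perceptron and Its Proofs}\label{sec:CSP}
%--------------------------------------------------------------------------%

An input $x$ has a set $\mathcal{Y}(x)$ of candidate labels, which are vectors
indexed by $[L_x]=\{1,\dots,L_x\}$. We are given training data
$D=\{(x^i,y^i)\}_{i=1}^n$ and features $\phi(x,y)\in\mathbb{R}^d$, and we write
$\Delta\phi(x,y,z)=\phi(x,y)-\phi(x,z)$. Starting from $\bw=0$, CSP cycles
through $D$ and predicts $y^*=\argmax_{z\in\mathcal{Y}(x)}\bw\cdot\phi(x,z)$.
When $y^*\ne y$, it adds $\bg=\Delta\phi(x,y,y^*)$ to $\bw$. If the data have
radius $R$ and a unit vector $\bu$ separates them with margin $\delta$, each
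update satisfies
\begin{equation}\label{eq:three}
\bu\cdot\bg\ge\delta,\qquad \|\bg\|\le R,\qquad \bw\cdot\bg\le0 .
\end{equation}
There are two standard routes from \eqref{eq:three} to the bound
$t\le R^2/\delta^2$ on the number of updates. We recall them for comparison only.

\paragraph{The Two-Sided Proof}
One induction gives $\bu\cdot\bw\ge t\delta$, another gives $\|\bw\|^2\le tR^2$,
and Cauchy--Schwarz gives $t^2\delta^2\le tR^2$. This is the argument of
\citet{Block62} and \citet{Novikoff62}; see \citet{Mohri13} for a compact
version. \citet{Collins02} brought it to structured prediction, and
\citet{Huang12} noticed that inference only has to secure $\bw\cdot\bg\le0$. It
is applied to averaged updates by \citet{Crammer03}, by \citet{Dror16} and,
recently, by \citet{Musat26}.

\paragraph{The Distance Proof}
For $\bc=(R^2/\delta)\bu$, the three inequalities in \eqref{eq:three} give
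\[
\|\bw+\bg-\bc\|^2-\|\bw-\bc\|^2=2\bw\cdot\bg-2\bc\cdot\bg+\|\bg\|^2\le-R^2 .
\]
The squared distance starts at $R^4/\delta^2$ and stays nonnegative, so the bound
follows. This proof appears in \citet{Duda73}, and its idea goes back to the
relaxation method \citep{Agmon54,Motzkin54}. \citet{Bauschke26} give a recent
generalization and credit the key observation in the linear case to Ridgway. It
is the closest earlier work to ours, and our function is taken from it.

%--------------------------------------------------------------------------%
\section{The Structured Weighted Violations Perceptron (SWVP)}\label{sec:SWVP}
%--------------------------------------------------------------------------%

The concepts and the algorithm in this section are due to \citet{Dror16}.

\subsection{Basic Concepts}

\paragraph{Sub-structure Sets}
Each training input $x$ is given a family $JJ_x\subseteq2^{[L_x]}$ of index sets.
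The collection of these families is denoted $JJ$.

\paragraph{Mixed Assignment}
An index set specifies which part of a prediction is copied into the gold label.
\begin{definition}
For a gold label $y$, a label $z\in\mathcal{Y}(x)$ and $J\in JJ_x$, the
\textbf{mixed assignment} $m^J(z,y)$ agrees with $z$ on $J$ and with $y$ outside
$J$.
\end{definition}
We collect the corrections that mixed assignments can produce in one set:
\[
A=\bigl\{\Delta\phi(x,y,m^J(z,y)) \;:\; (x,y)\in D,\ z\in\mathcal{Y}(x),\
J\in JJ_x,\ m^J(z,y)\ne y\bigr\}.
\]

\subsection{Algorithm}

SWVP starts from $\bw=0$ and predicts as CSP does. On a mistake $y^*\ne y$, let
$m^J=m^J(y^*,y)$ and $I=\{J\in JJ_x: m^J\ne y\}$. A routine \textsc{SetGamma}
chooses weights $\gamma(m^J)$, and the update is
\begin{equation}\label{eq:update}
\bw\leftarrow\bw+\bg,\qquad
\bg=\sum_{J\in I}\gamma(m^J)\,\Delta\phi(x,y,m^J).
\end{equation}
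The algorithm stops after a pass over $D$ without an update. Hence any bound on
the number of updates proves termination.

%--------------------------------------------------------------------------%
\section{Theory}
%--------------------------------------------------------------------------%

We first state the hypotheses, then prove the theorem, and finally discuss the
proof.

\paragraph{$\gamma$ Selection Conditions}
As in the original proof, every update that is performed must obey two conditions.
\begin{definition}
The \textbf{$\gamma$ selection conditions} for the update \eqref{eq:update} are:
\[
\text{(C1)}\quad \gamma(m^J)\ge0 \text{ for all } J\in I,
\quad \sum_{J\in I}\gamma(m^J)=1;
\qquad\qquad
\text{(C2)}\quad \bw\cdot\bg\le0 .
\]
\end{definition}
Condition (C2) constrains only the average. Individual mixed assignments may
score below the gold label.

\subsection{Convergence for Linearly Separable Data}\label{sec:conv}

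\begin{definition}
$D$ is \textbf{linearly separable w.r.t.\ $JJ$ with margin $\delta^{JJ}>0$} if
some unit vector $\bu$ has $\bu\cdot\ba\ge\delta^{JJ}$ for all $\ba\in A$. It has
\textbf{mixed assignment radius} $R^{JJ}$ if $\|\ba\|\le R^{JJ}$ for all
$\ba\in A$.\footnote{The original definition does not explicitly exclude
$m^J(z,y)=y$, for which the margin inequality would read $0\ge\delta^{JJ}$. The
exclusion is clearly intended, and it only weakens the hypothesis.}
\end{definition}
If $A$ is empty, no update is possible. Otherwise $A$ contains a nonzero vector,
so we may assume $R^{JJ}>0$.

\begin{theorem}[\citealp{Dror16}]\label{thm:main}
Let $D$ be linearly separable w.r.t.\ $JJ$ with margin $\delta^{JJ}>0$, and let
it have mixed assignment radius $R^{JJ}$. Under the $\gamma$ selection
conditions, SWVP terminates after at most $(R^{JJ})^2/(\delta^{JJ})^2$ updates.
\end{theorem}

\begin{proof}
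Write $\delta=\delta^{JJ}$ and $R=R^{JJ}$, and let
\[
f(\bv)=\frac{2\,\bu\cdot\bv}{\delta}-\frac{\|\bv\|^2}{R^2}
      =\frac{R^2}{\delta^2}-\Bigl\|\frac{\bv}{R}-\frac{R\,\bu}{\delta}\Bigr\|^2 .
\]
On $A$ we have $f\ge2-1=1$. The set $\{f\ge1\}$ is a ball, so by (C1) it also
contains every update vector $\bg$. By (C2),
\[
f(\bw+\bg)=f(\bw)+f(\bg)-\frac{2\,\bw\cdot\bg}{R^2}\ \ge\ f(\bw)+1 .
\]
Since $f(0)=0$, after $t$ updates we have $t\le f(\bw)\le R^2/\delta^2$.
\end{proof}

\subsection{Convergence Properties}\label{sec:prop}

Three properties can be read off the proof. We keep the abbreviations $\delta$
and $R$.

\paragraph{Property 1 (a sharper bound)}
Suppose that $A$ lies in any closed ball with center $\bc$ and radius
$\rho<\|\bc\|$. Then the number of updates satisfies
\begin{equation}\label{eq:ball}
t\le\frac{\|\bc\|^2}{\|\bc\|^2-\rho^2}.
\end{equation}
Indeed, put $p=\|\bc\|^2-\rho^2>0$ and $f(\bv)=(\|\bc\|^2-\|\bv-\bc\|^2)/p$. Then
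$\{f\ge1\}$ is the given ball, $f(0)=0$, $f\le\|\bc\|^2/p$, and
$f(\bw+\bg)=f(\bw)+f(\bg)-2\bw\cdot\bg/p$. The proof above therefore applies
unchanged.

Theorem~\ref{thm:main} is the case $\bc=(R^2/\delta)\bu$, $p=R^2$, and other
balls can do better. For example, let $A=\{\delta\bu,R\bu\}$. The ball having
these two points as a diameter gives $t\le(R+\delta)^2/(4R\delta)\le R/\delta$,
in place of $R^2/\delta^2$. For related links between margins and enclosing
balls, see \citet{Ramdas14}.

\paragraph{Property 2 (the returned vector)}
If every mistake triggers an update, the last pass has no mistakes, so the
returned $\bw$ labels all of $D$ correctly. Dror and Reichart ask for less (their
condition~(b)): whenever the current $\bw$ makes mistakes, \textsc{SetGamma}
meets (C1) and (C2) on at least one of them. If the remaining mistakes are
skipped, the theorem still applies. A pass without updates is again a pass
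without mistakes, so the same conclusion holds.

\paragraph{Property 3 (inference and dynamic updates)}
The proof does not depend on how $y^*$ is found, on the order of the examples, or
on the sizes of the labels. Like the original, it allows \textsc{SetGamma} and
$JJ_x$ to change during the run. In that case $A$ is formed from all the index
sets that are used.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

To apply either proof of Section~\ref{sec:CSP} to SWVP, one first establishes
the margin and radius inequalities of \eqref{eq:three} for the averaged vector
$\bg$. Our proof derives neither, and uses only $f(\bg)\ge1$.
Table~\ref{tab:compare} counts the steps.

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Proof & Estimates on the average & Inductions & Cauchy--Schwarz step\\
\hline
Two-sided \citep{Dror16} & 2 & 2 & yes\\
Distance proof, applied to SWVP & 2 & 1 & no\\
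Section~\ref{sec:conv} & 1 & 1 & no\\
\hline
\end{tabular}
\caption{Steps in three self-contained proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

What remains is the classical perceptron inequality, and in one precise sense its
algebra is forced. Scale so that $R=1$ and put $\bc=\bu/\delta$. Let
$\bg_1,\dots,\bg_t$ be the updates and let $\bs_k=\bg_1+\dots+\bg_k$. Then
\eqref{eq:three} says that
\[
M_k=\bc\cdot\bg_k-1,\qquad N_k=1-\|\bg_k\|^2,\qquad
V_k=-\bs_{k-1}\cdot\bg_k\quad(\text{the last for }k\ge2)
\]
are nonnegative, and the goal is $\|\bc\|^2-t\ge0$. In the spirit of performance
estimation \citep{Drori14}, call an identity in the variables
$\bc,\bg_1,\dots,\bg_t\in\mathbb{R}^d$ a \textit{quadratic certificate} if it has
the form
\begin{equation}\label{eq:cert}
\|\bc\|^2-t=\kappa+Q+\sum_{k=1}^t(\alpha_kM_k+\beta_kN_k)+\sum_{k=2}^t\nu_kV_k .
\end{equation}
Here $\kappa,\alpha_k,\beta_k,\nu_k$ are nonnegative constants, and $Q$ is a
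finite sum of squared norms of linear combinations of $\bc,\bg_1,\dots,\bg_t$
with constant real coefficients. The following is proved in
Appendix~\ref{app:obs}.

\begin{observation}\label{obs:unique}
For $d\ge t\ge1$ there is exactly one quadratic certificate, namely
\begin{equation}\label{eq:identity}
\|\bc\|^2-t=\|\bc-\bs_t\|^2+\sum_{k=1}^t(2M_k+N_k)+2\sum_{k=2}^tV_k .
\end{equation}
\end{observation}

Since $2M_k+N_k=f(\bg_k)-1$, identity \eqref{eq:identity} is our proof summed
over the run. So no certificate has fewer terms, and margin and radius can enter
a certificate only through $f$. The observation says nothing about proofs of
other forms.

%--------------------------------------------------------------------------%
\section{Conclusions}
%--------------------------------------------------------------------------%

We proved the SWVP convergence theorem from the convexity of one ball and one
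induction. Compared with the published proof, this removes an averaging estimate,
an induction and the Cauchy--Schwarz step. Compared with the classical distance
proof, from which the function comes, it removes one averaging estimate. We have
not tested how much the bound \eqref{eq:ball} gains on the feature sets used in
NLP.

\appendix

\section{Proof of Observation~\ref{obs:unique}}\label{app:obs}

\begin{proof}
Identity \eqref{eq:identity} follows from the expansion
\[
\|\bc-\bs_t\|^2=\|\bc\|^2-2\sum_{k=1}^t\bc\cdot\bg_k+\sum_{k=1}^t\|\bg_k\|^2
+2\sum_{k=2}^t\bs_{k-1}\cdot\bg_k .
\]
Now take any certificate \eqref{eq:cert}, and evaluate it at orthonormal
$\bg_1,\dots,\bg_t$ and $\bc=\bs_t$. The left side and all $M_k,N_k,V_k$ vanish.
Hence $\kappa=0$, and each combination $q_0\bc+\sum_kq_k\bg_k$ occurring in $Q$
vanishes at this point. This forces $q_k=-q_0$ for all $k\ge1$, so
$Q=\lambda\|\bc-\bs_t\|^2$ identically, for a constant $\lambda$. Comparing the
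terms that are quadratic in $\bc$ gives $\lambda=1$. Subtracting
\eqref{eq:identity} from \eqref{eq:cert} leaves
\[
0=\sum_{k=1}^t\bigl((\alpha_k-2)M_k+(\beta_k-1)N_k\bigr)
+\sum_{k=2}^t(\nu_k-2)V_k .
\]
The monomials of $\bc\cdot\bg_k$ occur only in $M_k$, those of $\|\bg_k\|^2$ only
in $N_k$, and, for $k\ge2$, those of $\bg_1\cdot\bg_k$ only in $V_k$. Therefore
$\alpha_k=2$, $\beta_k=1$ and $\nu_k=2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agmon(1954)]{Agmon54}
Shmuel Agmon. 1954. The relaxation method for linear inequalities.
\textit{Canadian Journal of Mathematics}, 6:382--392.

\bibitem[Bauschke and Tung(2026)]{Bauschke26}
Heinz H. Bauschke and Tran Thanh Tung. 2026. Finite convergence of a generalized
perceptron algorithm. arXiv:2604.22265.

\bibitem[Block(1962)]{Block62}
H.~D. Block. 1962. The perceptron: A model for brain functioning. I.
\textit{Reviews of Modern Physics}, 34:123--135.

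\bibitem[Collins(2002)]{Collins02}
Michael Collins. 2002. Discriminative training methods for hidden Markov models:
Theory and experiments with perceptron algorithms. In \textit{Proc.\ of EMNLP}.

\bibitem[Crammer and Singer(2003)]{Crammer03}
Koby Crammer and Yoram Singer. 2003. Ultraconservative online algorithms for
multiclass problems. \textit{Journal of Machine Learning Research}, 3:951--991.

\bibitem[Dror and Reichart(2016)]{Dror16}
Rotem Dror and Roi Reichart. 2016. The structured weighted violations perceptron
algorithm. In \textit{Proc.\ of EMNLP}. arXiv:1602.03040.

\bibitem[Drori and Teboulle(2014)]{Drori14}
Yoel Drori and Marc Teboulle. 2014. Performance of first-order methods for smooth
convex minimization: A novel approach. \textit{Mathematical Programming},
145:451--482.

\bibitem[Duda and Hart(1973)]{Duda73}
Richard O. Duda and Peter E. Hart. 1973. \textit{Pattern Classification and Scene
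Analysis}, chapter~5. Wiley.

\bibitem[Huang et~al.(2012)]{Huang12}
Liang Huang, Suphan Fayong, and Yang Guo. 2012. Structured perceptron with
inexact search. In \textit{Proc.\ of NAACL-HLT}.

\bibitem[Mohri and Rostamizadeh(2013)]{Mohri13}
Mehryar Mohri and Afshin Rostamizadeh. 2013. Perceptron mistake bounds.
arXiv:1305.0208.

\bibitem[Motzkin and Schoenberg(1954)]{Motzkin54}
T.~S. Motzkin and I.~J. Schoenberg. 1954. The relaxation method for linear
inequalities. \textit{Canadian Journal of Mathematics}, 6:393--404.

\bibitem[Musat and Boumal(2026)]{Musat26}
Andreea-Alexandra Musat and Nicolas Boumal. 2026. Gradient descent reaches
arbitrary accuracy in a fixed number of large steps on multiclass logistic
regression. arXiv:2610.26748.

\bibitem[Novikoff(1962)]{Novikoff62}
Albert B.~J. Novikoff. 1962. On convergence proofs on perceptrons. In
\textit{Proc.\ of the Symposium on the Mathematical Theory of Automata},
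12:615--622.

\bibitem[Ramdas and Pe\~na(2014)]{Ramdas14}
Aaditya Ramdas and Javier Pe\~na. 2014. Towards a deeper geometric, analytic and
algorithmic understanding of margins. arXiv:1406.5311.

\end{thebibliography}

\end{document}
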